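\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{Associative Memory under Arbitrary Dense Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace associative memory stores a linear space of messages in a sparse network of constraints, which it must learn from the messages. Mazumdar and Rawat showed how to learn such a network when all the constraints are sparse and random. They asked what can be done when sparse and dense constraints are mixed, and suggested techniques for random dense constraints. We show that the dense constraints may be \emph{arbitrary}. Intersect any subspace of $\R^n$ with the kernel of a random sparse integer matrix, leaving dimension at least $\delta n$. From the intersection alone, a polynomial-time algorithm builds a sparse network whose checks hold exactly on every message and imply every hidden sparse constraint. For $\Theta(n)$ hidden constraints of logarithmic weight, the network has $n^{1+\epsilon}$ edges and a neural recall rule corrects $\Omega(n)$ adversarial errors. No randomness, incoherence or conditioning is required of the subspace, and the result holds even when most entries of the hidden matrix cannot be identified.
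\end{abstract}

\section{Introduction}

An associative memory represents a dataset $\cM$ of $n$-length messages by a network. The \emph{learning phase} constructs the network from the dataset. The \emph{recall phase} receives a corrupted message and restores it by a \emph{neurally feasible} rule, in which each node repeatedly updates its state from the states of its neighbors. One would like exponentially many messages, few edges, and tolerance to a linear number of errors.

Hopfield networks \cite{Hop82} with Hebbian weights hold only $O(n/\log n)$ random messages \cite{MPRV87}, so exponential capacity calls for structured data. Karbasi, Salavati and Shokrollahi \cite{KSS13} take the messages to obey linear constraints and decode on the graph of these constraints. Their learning rule is not guaranteed to find a graph on which decoding works. Mazumdar and Rawat first avoided this difficulty by using sparse recovery with any basis of the constraints, which in general is dense \cite{MR15}. In \cite{MR16} they proved that a sparse graph can be learned when $\cM=\ker B$ for a random sparse $m\times n$ matrix $B$, by a reduction to square dictionary learning \cite{SWW12,A16}. Their learning phase takes polynomial time for $m=O(n/\log n)$ and quasi-polynomial time for $m=\Theta(n)$. Their recall phase corrects $n/\mathrm{polylog}\,n$ errors.

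That reduction needs the rows of $B$ to span \emph{all} the linear relations of the dataset. The concluding remarks of \cite{MR16} therefore ask for a memory for datasets with both sparse and dense constraints, and propose using algorithms for a sparse vector planted in a random subspace \cite{DH14,QSW}. Those algorithms have since been much improved \cite{HSSS,MW,GHR}, but their guarantees still concern random subspaces. For a worst-case subspace, even approximating the sparsest vector is hard \cite{BGLR}.

In this paper we answer the question with no model at all for the dense constraints. They may be chosen by an adversary before $B$ is drawn, may far outnumber the sparse ones, and may be arbitrarily ill-conditioned. We only require that the dataset keep a positive rate. In this generality $B$ cannot be recovered, even approximately. We show that one can nevertheless find sparse checks which hold exactly on the dataset and whose span contains every row of $B$. This is all that a memory needs.

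The closest earlier result that we know is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS}. They obtain small prediction error in sparse regression with an arbitrary design and a random support. Our problem differs in two ways. We need exact relations. We are also given neither a response vector nor a design independent of the support, since the only input is a subspace that already contains the hidden vector.

Sec.~\ref{sec:main} gives the model, the results and the main ideas. Sec.~\ref{sec:memory} derives the learning and recall phases from a theorem about one hidden constraint, which is proved in Sec.~\ref{sec:one}. The appendix proves a null space property used for recall.

\section{Main results and techniques}\label{sec:main}

\subsection{Model for datasets}

Fix an integer $L\ge1$ and let $\cA=\{\pm1,\dots,\pm L\}$. Let $B$ be an $m\times n$ matrix with entries $B_{ij}=\xi_{ij}R_{ij}$. Here the $\xi_{ij}$ are Bernoulli$(\theta)$, the $R_{ij}$ have a common symmetric law on $\cA$, and all are independent. Write $d=\theta m$ and $D=\theta n$ for the mean column and row weights, where \emph{weight} means the number of nonzero entries. Let $W\subseteq\R^n$ be any subspace that does not depend on $B$. The dataset is
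\[
\cM=W\cap\ker B .
\]
The learner receives a spanning set of $\cM$ and the numerical parameters. It knows neither $W$ nor $B$. Running time counts arithmetic operations, square roots, comparisons and uniform random draws over $\R$.

\begin{remark}
The alphabet $\cA$ is one of the examples in \cite{MR16}. That paper draws $d$ positions in each column, so as to obtain an expander. We use the independent-entry model of \cite{SWW12}, because our proof needs independent rows.
\end{remark}

\subsection{Our main results}

\begin{theorem}\label{thm:memory}
Fix $\delta,\epsilon\in(0,1)$ and $L$. There are constants $C,c>0$ and a randomized polynomial-time algorithm with the following property. Suppose that
\[
\dim W\ge m+\delta n,\qquad d\ge C\log n,\qquad D^{10}\le n^{1-\epsilon}.
\]
Given $\cM$, with probability $1-O(1/n)$ the algorithm returns a matrix $H$ such that:
\begin{enumerate}
\item $H$ has at most $n$ rows, each of weight at most $D^{10}n^{\epsilon}$, and $\cM\subseteq\ker H\subseteq\ker B$.
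\item For every $x\in\cM$ and every $e\in\R^n$ of weight at most $cm/\log(3n/m)$, the neurally feasible rule \eqref{eq:recall} on the graph of $H$, started at $x+e$, converges to $x$. Given a bound $\rho_0\ge\|e\|_2$, it reaches accuracy $\zeta$ in $\mathrm{poly}(n)\log(\rho_0/\zeta)$ rounds.
\end{enumerate}
\end{theorem}

For $m=\Theta(n)$ and $d=C\log n$ this gives $O(n)$ nodes, $n^{1+\epsilon}\mathrm{polylog}\,n$ edges and $\Omega(n)$ adversarial errors. Integer messages are recalled exactly after rounding.

The theorem cannot promise to recover $B$. If $W$ consists of the vectors supported on the first $\lceil m+\delta n\rceil$ coordinates, then $\cM$ says nothing about the other columns of $B$. These columns cannot simply be ignored either. After an arbitrarily small rotation of $W$, a row with these entries erased need no longer be orthogonal to $\cM$.

The learning phase rests on the following statement.

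\begin{theorem}\label{thm:one}
Fix $\delta,\epsilon\in(0,1)$ and $L$. There are a constant $C_0$ and a randomized polynomial-time algorithm such that the following holds for large $n$. Let $V_0\subseteq\R^n$ be any subspace of dimension at most $(1-\delta)n$. Let $D\ge C_0\log n$ be an integer with $D^{10}\le n^{1-\epsilon}$. Let
\[
b=\sum_{a=1}^D\beta_ae_{j_a},\qquad V=V_0+\spn(b),
\]
where the $j_a$ are uniform on $[n]$, the $\beta_a$ take values in $\cA$, and all are independent. Given $V$ and $D$, the algorithm outputs vectors of $V$, each of weight at most $2D^{10}n^\epsilon$ and with entries in $[-2,2]$. With probability at least $1-n^{-3}$, the vector $b$ is a linear combination of them whose coefficients have $\ell_1$ norm at most $LD$.
\end{theorem}

In particular, if every nonzero vector of $V_0$ has weight above $3D^{10}n^\epsilon$, then every output is a multiple of $b$, and $b$ is recovered exactly up to scale. This applies, for example, to real Reed--Solomon codes with arbitrary distinct nodes.

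The proof has three ingredients.

\emph{Screening.} Adding $b$ changes the projection onto $V_0^\perp$ by a matrix of rank one. After guessing three coordinates of $b$, we can use this change to test the coordinates at which the projection has a large diagonal entry. Discarding most of them exposes new coordinates to the test. After $O(1/\delta)$ rounds we reach a set $U$ that contains all but $O(1)$ coordinates of $b$, and on which $V$ and $V_0$ support the same vectors. The task has then become a regression problem with an arbitrary design. Guessing a few planted coordinates is a device familiar from dictionary learning \cite{AGM14} and semirandom planted clique \cite{BBKS}.

\emph{Localization.} We treat the regression problem by a multiplicative update that is re-whitened at every step, so that conditioning plays no role. It stops when the surviving coordinates have small rank. The update is a discrete form of Eldan's stochastic localization \cite{Eld13}, viewed as a sequence of noisy observations as in \cite{EM22}. Here the observations measure a sum of $D$ unknown terms, and we must control the interference among them.

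\emph{Decoupling.} The set $U$ depends on $b$. We keep some extra random coordinates in $U$, which masks the influence of any few terms of $b$. We also show that every likely failure can be blamed on a pair of terms. Guessing and removing $O(1)$ pairs then makes failure rare enough for a union bound over the rows of $B$.

\section{Proof of Theorem \ref{thm:memory}}\label{sec:memory}

Throughout the paper $n$ is large, and constants may depend on $\delta,\epsilon,L$.

\subsection{Learning phase}

We use the following result of Awerbuch and Kleinberg.

\begin{proposition}[\cite{AK08}]\label{prop:spanner}
From a finite set of real vectors one can select, in polynomial time, a basis of their span in which every vector of the set has all its coefficients in $[-2,2]$.
\end{proposition}

Compute $V=\cM^\perp$, which is the sum of $W^\perp$ and the row space of $B$. Run the algorithm of Theorem~\ref{thm:one} on $V$, with $\epsilon/2$ in place of $\epsilon$, for every integer $D'\in[D/2,2D]$. Apply Proposition~\ref{prop:spanner} to all the outputs, and let the selected vectors be the rows of $H$. They lie in $\cM^\perp$ and have weight at most $2(2D)^{10}n^{\epsilon/2}\le D^{10}n^\epsilon$.

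Fix a row $b$ of $B$, and let $V_0$ be spanned by $W^\perp$ and the other rows. Then $V_0$ is independent of $b$ and has dimension at most $(1-\delta)n$. Since $D\ge d\ge C\log n$, the weight of $b$ lies in $[D/2,2D]$ with probability at least $1-n^{-3}$. Given its weight $D'$, the row has the law in Theorem~\ref{thm:one} conditioned on the $j_a$ being distinct, an event of probability at least $1/2$.

By a union bound, with probability $1-O(n^{-2})$ every row of $B$ is a combination of rows of $H$ with coefficients at most $4LD$ in absolute value. This proves part 1, and gives
\begin{equation}\label{eq:BH}
2\|Bv\|_1\le 8LDm\|Hv\|_1\le n^2\|Hv\|_1\qquad(v\in\R^n).
\end{equation}

\subsection{Recall phase}

The next proposition is proved in the appendix.

\begin{proposition}\label{prop:nsp}
With probability at least $1-1/n$, every $v\in\R^n$ and every $S\subseteq[n]$ with $|S|\le cm/\log(3n/m)$ satisfy $\|v_S\|_1\le\frac14\|v\|_1+\|Bv\|_1$.
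\end{proposition}

On input $y=x+e$, set $u^0=y$ and iterate
\begin{equation}\label{eq:recall}
u^{t+1}=u^t-\frac{\rho_t}{2n^8}\Big(\sign(u^t-y)+n^2H^T\sign(Hu^t)\Big),\qquad \rho_t=\rho_0\Big(1-\frac1{4n^8}\Big)^{t/2}.
\end{equation}
Each check node sends the sign of a weighted sum of its neighbors, and each message node forms a weighted sum of the signs it receives. This is subgradient descent with geometric steps \cite{Gof77} on $F(u)=\|u-y\|_1+n^2\|Hu\|_1$.

Let $S$ be the support of $e$. By $Hx=0$, Proposition~\ref{prop:nsp} and \eqref{eq:BH},
\[
F(x+v)-F(x)\ge\|v\|_1-2\|v_S\|_1+n^2\|Hv\|_1\ge\tfrac12\|v\|_2 .
\]
Put $v^t=u^t-x$. By convexity, the subgradient $g$ in \eqref{eq:recall} has $\ip{g}{v^t}\ge\frac12\|v^t\|_2$. Also $\|g\|_2\le n^4$. Hence
\[
\|v^{t+1}\|_2^2\le\|v^t\|_2^2-\frac{\rho_t\|v^t\|_2}{2n^8}+\frac{\rho_t^2}{4n^8}.
\]
The right side is convex in $\|v^t\|_2$, and is at most $\rho_{t+1}^2$ when $\|v^t\|_2$ equals $0$ or $\rho_t$. By induction $\|v^t\|_2\le\rho_t$, which proves part 2. \qed

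\section{Proof of Theorem \ref{thm:one}: one hidden constraint}\label{sec:one}

We call $\omega_a=(j_a,\beta_a)$ the $a$-th \emph{slot}. To \emph{guess} a quantity with polynomially many possible values means to continue the algorithm with each value. Set
\[
w=D^{10}n^\epsilon,\qquad h=\lceil4/\delta\rceil,\qquad c_1=(32L/\delta)^2,\qquad p=n^{-\epsilon/(8c_1h)} .
\]

For $U\subseteq[n]$, let $\R^U$ denote the vectors supported on $U$. Let $P^U$ and $Q^U$ be the orthogonal projections of $\R^n$ onto $(V_0\cap\R^U)^\perp$ and $(V\cap\R^U)^\perp$. The learner can compute $Q^U$ but not $P^U$. Put
\[
\rk(U)=|U|-\dim(V_0\cap\R^U)=\sum_{l\in U}P^U_{ll}.
\]
We use three elementary facts.
\begin{itemize}
\item[(F1)] Every orthogonal projection $P$ has $\sum_lP_{lj}^2=P_{jj}\le1$.
\item[(F2)] If $U\subseteq U'$, then $P^U-P^{U'}$ is a projection of rank at most $|U'\setminus U|$.
\item[(F3)] $P^U-Q^U$ is a projection of rank at most one. If $b\in\R^U$, it is the projection onto the span of $P^Ub$.
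\end{itemize}

\subsection{Layers}

Let $\alpha=(\alpha_1,\dots,\alpha_h)$ consist of multiples of $1/n$ in $[\delta/8,\delta/4]$. Define $J_0=[n]$ and
\[
J_\ell=\{l\in J_{\ell-1}:P^{J_{\ell-1}}_{ll}<\alpha_\ell\},\qquad \Lambda_\ell=J_{\ell-1}\setminus J_\ell\qquad(1\le\ell\le h).
\]
For fixed $\alpha$, these sets do not depend on $b$.

\begin{lemma}\label{lem:layers}
For every $\alpha$ we have $\rk(J_h)<\delta n/2$. From $V$ one can compute a polynomial list that contains the sequence $(J_\ell)$ for at least one $\alpha$.
\end{lemma}

\begin{proof}
We have $\rk(J_h)\le\rk(J_{\ell-1})\le|\Lambda_\ell|+\delta n/4$. If $\rk(J_h)\ge\delta n/2$, each of the $h$ layers has at least $\delta n/4$ elements. Then $J_h$ is empty, a contradiction.

Suppose that $J=J_{\ell-1}$ is known. Using $Q^J$ in place of $P^J$ misclassifies $l$ only if $Q^J_{ll}<\alpha_\ell\le P^J_{ll}$. By (F3), the number of such pairs $(l,\alpha_\ell)$ is at most $\sum_l\big(n(P^J_{ll}-Q^J_{ll})+1\big)\le2n$. So some $\alpha_\ell$ misclassifies $O(1)$ coordinates. Guess $\alpha_\ell$ and these coordinates, and continue.
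\end{proof}

Let $\Gamma$ be the projection onto $(V_0+\R^{J_h})^\perp$. Its trace is at least $\delta n/2$. Therefore the set
\[
G=\{j:\Gamma_{jj}\ge\delta/4\}
\]
has at least $\delta n/4$ elements. Until Sec.~\ref{sec:finish}, $\alpha$ is fixed.

\subsection{Screening}

We first define an ideal screening that knows $V_0$ and the slots. We then show that the learner can reproduce it.

Let $Z\subseteq[n]$ contain each coordinate independently with probability $p$. Let $\tau_1,\dots,\tau_h$ be independent and uniform on $[\delta/32,\delta/16]$. For $S\subseteq[D]$, put $U_0(S)=[n]$. Obtain $U_\ell(S)$ from $U=U_{\ell-1}(S)$ by deleting each $l\in\Lambda_\ell$ unless
\begin{equation}\label{eq:keep}
\text{(i) } l\in Z,\qquad\text{(ii) } P^U_{ll}<\tau_\ell,\qquad\text{or}\qquad\text{(iii) } |\beta_aP^U_{lj_a}|\ge\tau_\ell\text{ for some }a\in S.
\end{equation}
For $a\in S$, the coordinate $j_a$ always satisfies (ii) or (iii), so it lies in $U_h(S)$. By (F1), one slot keeps at most $c_1$ coordinates in each round.

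\begin{lemma}\label{lem:mask}
We have $|U_h(S)\setminus J_h|=O(|Z|+D)$. Moreover, for fixed slots and thresholds, any $R\subseteq S$, any $\ell$ and any set $U$,
\[
\PP_Z\{U_\ell(S)=U\}\le n^{\epsilon|R|/8}\,\PP_Z\{U_\ell(S\setminus R)=U\}.
\]
\end{lemma}

\begin{proof}
If $l\in\Lambda_\ell$ satisfies (ii), its diagonal entry drops by at least $\delta/16$ in passing from $J_{\ell-1}$ to $U_{\ell-1}(S)$. By (F2), at most $(16/\delta)|U_{\ell-1}(S)\setminus J_{\ell-1}|$ coordinates do so. Rules (i) and (iii) keep at most $|Z|+c_1D$ more. Induction on $\ell$ gives the first claim.

Given the earlier rounds, the kept part of $\Lambda_\ell$ is $(Z\cap\Lambda_\ell)\cup K\cup K'$. Here $K$ is forced by (ii) and by the slots of $S\setminus R$, and $K'$ consists of at most $c_1|R|$ further coordinates forced by $R$. The set $Z\cap\Lambda_\ell$ is independent of the earlier rounds. Forcing $K'$ multiplies the probability of any outcome by at most $p^{-|K'|}$. Multiplying over the rounds and summing over trajectories gives the factor $p^{-c_1h|R|}=n^{\epsilon|R|/8}$.
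\end{proof}

The next lemma shows that leaving a few slots out of $S$ separates $b$ from the screened set.

\begin{lemma}\label{lem:free}
For every constant $K$ there is a constant $r_0$ with the following property. Let $A_0\subseteq A\subseteq[D]$ be fixed, with $|A_0|=r_0$, and let $S=[D]\setminus A$. Then
\[
\PP\big\{j_a\in G\text{ for all }a\in A_0,\ \text{and}\ b\in V_0+\R^{U_h(S)}\big\}\le n^{-K}.
\]
\end{lemma}

\begin{proof}
Condition on everything except the slots of $A_0$. We may assume $|Z|\le2pn$, which fails with probability at most $e^{-pn/3}$. Let $E$ be spanned by the vectors $\Gamma e_l$ with $l\in U_h(S)$ or $l=j_a$, $a\notin A_0$. By Lemma~\ref{lem:mask} and $D\le pn$, we have $\dim E=O(pn)$. Write $x_a=\Gamma e_{j_a}$. If $b\in V_0+\R^{U_h(S)}$, then $\sum_{a\in A_0}\beta_ax_a\in E$.

Reveal the slots of $A_0$ in order, and let $E_a$ be spanned by $E$ and the earlier vectors $x_{a'}$. Call $a$ \emph{bad} if the projection of $x_a$ onto $E_a$ has squared norm above $\delta/(64L^2r_0)$. Summed over the $n$ values of $j_a$, this squared norm equals $\dim E_a$. So $a$ is bad with conditional probability $O(p)$. Choose a constant $q$ with $p^q\le n^{-K-1}$. For any constant $r_0$, the probability of $q$ or more bad slots is $O(n^{-K-1})$.

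Suppose that fewer than $q$ slots are bad and that all $j_a$, $a\in A_0$, lie in $G$. For each slot $a$ that is not bad, the component of $x_a$ orthogonal to $E_a$ has norm at least $\sqrt\delta/3$. Let $f_a$ be its unit direction, and let $f=\sum\sign(\beta_a)f_a$ over these slots. The $f_a$ are orthonormal and orthogonal to $E$, so $f\perp E$ and $\|f\|_2\le\sqrt{r_0}$.

If $a$ is not bad, later directions are orthogonal to $x_a$ and earlier ones lie in $E_a$. Thus $\ip{\beta_ax_a}{f}\ge\sqrt\delta/3-\sqrt\delta/8\ge\sqrt\delta/5$. A bad slot contributes at least $-L\sqrt{r_0}$. Hence
\[
\Big\langle\sum_{a\in A_0}\beta_ax_a,\,f\Big\rangle\ge(r_0-q)\sqrt\delta/5-qL\sqrt{r_0},
\]
which is positive for large $r_0$. The sum is then not in $E$.
\end{proof}

Fix $A\subseteq[D]$, $S=[D]\setminus A$ and a round $\ell$. Put
\[
U^+=U_{\ell-1}(S)\cup\{j_a:a\in A\},\qquad P=P^{U^+},\qquad Q=Q^{U^+}.
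\]
Note that $b\in\R^{U^+}$. A coordinate $l$ is \emph{adjacent} to the slot $a$ if $|P_{lj_a}|>D^{-2}$. Two slots \emph{collide} in round $\ell$ if some coordinate is adjacent to both.

\begin{lemma}\label{lem:collide}
For every constant $K$ there is a constant $q$ such that, with probability at least $1-n^{-K}$, at most $|A|+2q$ slots take part in a collision in round $\ell$.
\end{lemma}

\begin{proof}
Suppose that $2q$ slots of $S$ take part. Take a spanning forest of the collision graph, rooted at all the slots of $A$ and at one slot of each component that misses $A$. It has at least $q$ non-root slots. Choose a set $R\subseteq S$ of $q$ of them, and record their parents. There are at most $D^{2q}$ possible records.

Fix a record. By Lemma~\ref{lem:mask}, we may replace $U_{\ell-1}(S)$ by $U_{\ell-1}(S\setminus R)$ at the cost of a factor $n^{\epsilon q/8}$. The slots of $R$ are then independent of $P$ and of the other slots. Reveal them with parents before children. By (F1) applied twice, each collides with its parent with conditional probability at most $D^8/n$. The total probability is at most $(D^{10}n^{\epsilon/8-1})^q\le n^{-7\epsilon q/8}$.
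\end{proof}

\begin{lemma}\label{lem:simulate}
Let $q$ be a constant. Fix the slots, $Z$ and $U_{\ell-1}(S)$. Suppose that $|A|\le q$ and that at most $q$ slots collide in round $\ell$. From $V$, $\Lambda_\ell$, $Z$, $\tau_\ell$, $U_{\ell-1}(S)$ and $(j_a)_{a\in A}$ one can compute a polynomial list that contains $U_\ell(S)$ with probability at least $1-1/(100h)$ over $\tau_\ell$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\ell$ and $P^*=P^{U_{\ell-1}(S)}$. It suffices to evaluate (ii) and (iii) in \eqref{eq:keep} with $O(1)$ errors in expectation, using guesses whose correct values do not depend on $\tau$. Markov's inequality then bounds the number of errors by a constant, and we guess them.

For (ii), use $Q$ in place of $P^*$. By (F2) and (F3), $P^*-Q$ is positive semidefinite with trace at most $q+1$. So the expected number of errors is $O(1)$.

For (iii), first replace $P^*$ by $P$. The difference $\Delta=P^*-P$ is a projection of rank at most $q$. The test for a triple $(l,j,\beta)$ can change only if $|P_{lj}|$ or $|P^*_{lj}|$ is at least $\delta/(32L)$. It then changes with probability $O(|\Delta_{lj}|)=O(\Delta_{ll}+\Delta_{jj})$. By (F1), each index occurs in $O(1)$ such triples, so the expected number of changes is $O(1)$. Including the slots of $A$ in (iii) changes at most $qc_1$ more coordinates. It remains to approximate the set
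\[
\{l:\mu_l\ge\tau\},\qquad\text{where }\ \mu_l=\max_{a\in[D]}|\beta_aP_{lj_a}|.
\]

Only slots with $P_{j_aj_a}\ge1/c_1$ contribute to this set. If fewer than three of them are free of collisions, the set has size $O(1)$, and the empty set is a good approximation. Otherwise, choose three that are, and call them \emph{anchors}.

Let $g=Pb$. The coordinate $j_a$ of an anchor is adjacent to $a$, and so to no other slot. Hence $|g_{j_a}|\ge1/c_1-L/D\ge1/(2c_1)$. Next, if two slots have $|P_{j_aj_{a'}}|>D^{-2}$, then one of their two diagonal entries exceeds $D^{-2}$, so they collide. Therefore
\[
\|g\|_2^2=b^TPb\le L^2(D+q^2+1).
\]
For an anchor $a$, the number $\lambda_a=\|g\|_2^2/g_{j_a}$ is thus $O(D)$, and (F3) gives
\[
-\lambda_aQ_{lj_a}=g_l-\lambda_aP_{lj_a}.
\]
Guess the three coordinates $j_a$, and guess each $\lambda_a$ to within $1/D$. Let $\hat g_l$ be the median of the three resulting left sides. Each $l$ is adjacent to at most one anchor, so $\hat g_l=g_l+O(1/D)$. Our approximation is $\{l:|\hat g_l|\ge\tau\}$.

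If $l$ is adjacent to no colliding slot, it is adjacent to at most one slot, and $|\hat g_l|=\mu_l+O(1/D)$. An error at $l$ then has probability $O(1/D)$ and requires $\mu_l\ge\delta/64$. By (F1), there are $O(D)$ such coordinates.

Any other $l$ is adjacent only to colliding slots. Both $|\hat g_l|$ and $\mu_l$ are then at most $O(1/D)+\sum_{a\text{ colliding}}|\beta_aP_{lj_a}|$. The vector of these sums has Euclidean norm at most $qL$, so only $O(1)$ of these coordinates can be in error.
\end{proof}

\subsection{Localization}

Let $N=2Ln$ and set
\[
\vartheta=\frac1{100ND},\qquad\eta=n^{-10},\qquad\Theta=200D\log N .
\]
The algorithm of Fig.~\ref{fig:loc} receives vectors $(x_l)_{l\in U}$, an integer $D'\le D$ and a target $y$. An \emph{atom} is a pair $\omega=(l,\beta)\in\Omega=U\times\cA$, and $x_\omega=\beta x_l$. All vectors are first written in the lexicographically first basis among the $x_l$; the algorithm aborts if $y$ is outside their span. The run thus depends only on the linear relations among the $x_l$ and $y$.

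\begin{figure}[t]
\hrule\medskip
\textbf{Localization algorithm.} Let $\nu_0$ be uniform on $\Omega$. For $t=0,1,\dots$:
\begin{enumerate}
\item Call $\omega$ \emph{active} if $\nu_t(\omega)\ge\vartheta$. Let $k_t$ be the dimension of the affine hull of the active $x_\omega$.
\item If $k_t\le w$, output the coordinates of the active atoms. Otherwise, if $\eta^2\sum_{s<t}k_s>\Theta$, abort.
\item By a fixed rule, find an affine map $\phi_t$ into $\R^{k_t}$ such that the vectors
\[
v_t(\omega)=\phi_t(x_\omega)\ \text{ for active }\omega,\qquad v_t(\omega)=0\ \text{ otherwise}
\]
satisfy $\sum_\omega\nu_t(\omega)v_t(\omega)=0$ and $\sum_\omega\nu_t(\omega)v_t(\omega)v_t(\omega)^T=I$. Put $Y_t=D'\phi_t(y/D')$.
\item Draw $z_t\in\{\pm\sqrt{k_t}\,e_i:i\le k_t\}$ with probability $(1+\eta\ip{z_t}{Y_t})/(2k_t)$. Abort if one of these numbers is negative.
\item Set $\nu_{t+1}(\omega)=\nu_t(\omega)\big(1+\eta\ip{z_t}{v_t(\omega)}\big)$.
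\end{enumerate}
\hrule
\caption{Finding a set of small rank that contains the terms of $y$.}\label{fig:loc}
\end{figure}

Each $\nu_t$ is a probability vector, inactive atoms stay inactive, and there are at most $n^{21}$ steps. The vectors $x_l$ in any output span at most $w+1$ dimensions. Given the past,
\begin{equation}\label{eq:z}
\E z_t=\eta Y_t,\qquad \E z_tz_t^T=I .
\end{equation}

The \emph{ideal run for $S$} takes $U=U_h(S)$, lets $x_l$ be the class of $e_l$ in $\R^n/V_0$, and uses $D'=|S|$ and $y=\sum_{a\in S}x_{\omega_a}$. Its \emph{coins} are $Z$, the $\tau_\ell$ and the draws of the $z_t$. It does not involve the slots outside $S$. While all slots of $S$ are active, $Y_t=\sum_{a\in S}v_t(\omega_a)$.

Suppressing $t$, write $v_a=v_t(\omega_a)$ and $f_a=\ip{z_t}{v_a}$. Since $\|v_t(\omega)\|_2^2\le1/\vartheta$, every atom has $D|\ip{z_t}{v_t(\omega)}|\le n^2$. The second-order expansions below therefore have remainder $O(\eta^3n^6)$ per step, which sums to $o(1)$ over a run.

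For a pair $R=\{a,a'\}\subseteq S$, define
\[
X^R_t=\eta^2\sum_{s<t}|\ip{v_a}{v_{a'}}|,\qquad X_t=\sum_RX^R_t,\qquad
M^R_t=\eta^2\sum_{s<t}\ \sum_{\{i,i'\}\cap R\neq\emptyset}\big(f_if_{i'}-\ip{v_i}{v_{i'}}\big),
\]
where the summands are taken at time $s$, and $\{i,i'\}$ ranges over pairs in $S$. Let $\sigma$ be the first time $t$ at which one of the following occurs: the algorithm halts, a slot of $S$ is inactive, $X_t>1$, or some $|M^R_t|>1$. One step adds at most $\eta^2D^2/\vartheta$ to $X$, so $X_\sigma\le2$.

\begin{lemma}\label{lem:success}
Fix the slots. If $\E X_\sigma\le1/10$, then with probability at least $0.6$ the ideal run outputs a set containing $j_a$ for every $a\in S$.
\end{lemma}

\begin{proof}
We bound the four other ways in which the run can reach $\sigma$.

First, $\PP\{X_\sigma>1\}\le0.1$.

Second, each $M^R$ is a martingale by \eqref{eq:z}, with increments at most $2\eta^2n^4$. By Doob's inequality, some $|M^R|$ exceeds $1$ with probability at most $4D^2n^{-11}$.

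Third, for $t<\sigma$, equation \eqref{eq:z} gives the conditional expectation
\[
\E\frac1{1+\eta f_a}=1-\eta^2\ip{v_a}{Y_t-v_a}+O(\eta^3n^6)\le\exp\big(X_{t+1}-X_t+O(\eta^3n^6)\big).
\]
So, for a suitable constant $C'$, the process $\nu_t(\omega_a)^{-1}\exp(-X_t-C'\eta^3n^6t)$ stopped at $\sigma$ is a supermartingale. It starts at a value at most $N$. The slot $a$ is therefore inactive at time $\sigma$ with probability at most $e^{2+o(1)}N\vartheta\le0.08/D$.

Finally, we bound the probability of aborting. For $t<\sigma$, up to the remainder,
\[
\E\sum_{a\in S}\log(1+\eta f_a)=\eta^2\Big(\|Y_t\|_2^2-\frac12\sum_{a\in S}\|v_a\|_2^2\Big)\ge\frac{\eta^2}2\|Y_t\|_2^2-(X_{t+1}-X_t).
\]
The quantity $\sum_{a\in S}\log\nu_t(\omega_a)$ can rise by at most $D\log N$ in total. Hence
\begin{equation}\label{eq:Y}
\E\sum_{t<\sigma}\eta^2\|Y_t\|_2^2\le2D\log N+5 .
\end{equation}
Up to the remainder, the expected change in the Shannon entropy of $\nu_t$ is
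\[
-\eta^2\Big\langle\sum_\omega\nu_t(\omega)\log\nu_t(\omega)\,v_t(\omega),\,Y_t\Big\rangle-\frac{\eta^2k_t}2 .
\]
By Bessel's inequality on the active atoms, the sum over $\omega$ has norm at most $\log(1/\vartheta)\le\sqrt w\le\sqrt{k_t}$. So the change is at most $\eta^2(\|Y_t\|_2^2-k_t/4)$. The entropy can fall by at most $\log N$. With \eqref{eq:Y}, this gives
\[
\E\sum_{t<\sigma}\eta^2k_t\le4(\log N+2D\log N+6)\le\Theta/10 .
\]
The run thus aborts at time $\sigma$ with probability at most $0.1$. The four bounds sum to less than $0.4$.
\end{proof}

The next lemma says that two random slots rarely interfere, whatever the other slots are.

\begin{lemma}\label{lem:pair}
Let $R=\{a,a'\}\subseteq S$, and fix the slots of $S\setminus R$. Averaging over $\omega_a,\omega_{a'}$ and the coins,
\[
\E X^R_\sigma=O\big(n^{\epsilon/4}D\log n/\sqrt w\big).
\]
\end{lemma}

\begin{proof}
Define a reference run that uses the set $U_h(S\setminus R)$ and draws $z_t$ with $Y'_t=\sum_{i\in S\setminus R}v_t(\omega_i)$ in place of $Y_t$. Its law $\PP'$ does not depend on $\omega_a,\omega_{a'}$. In both runs, $\nu_t$, $v_t$, $k_t$ and the halting decision are the same functions of the history $\mathcal H_t=(U,z_0,\dots,z_{t-1})$.

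With $f'=\ip{z_t}{Y'_t}$, we have
\[
\log\frac{1+\eta(f_a+f_{a'}+f')}{(1+\eta f_a)(1+\eta f_{a'})(1+\eta f')}=-\eta^2\big(f_af_{a'}+(f_a+f_{a'})f'\big)+O(\eta^3n^6).
\]
The bracket is the sum of $f_if_{i'}$ over the pairs that meet $R$. If $t<\sigma$, the first $t$ of these logarithms sum to at most $|M_t^R|+X_t+o(1)\le3$. Moreover, the product of the first $t$ factors $1+\eta f_a$ equals $|\Omega|\nu_t(\omega_a)\le N\nu_t(\omega_a)$, and likewise for $a'$. By Lemma~\ref{lem:mask}, every possible history with $t<\sigma$ therefore satisfies
\[
\PP\{\mathcal H_t\mid\omega_a,\omega_{a'}\}\le e^3n^{\epsilon/4}N^2\,\nu_t(\omega_a)\nu_t(\omega_{a'})\,\PP'\{\mathcal H_t\}.
\]
Each value of $(\omega_a,\omega_{a'})$ has probability at most $n^{-2}$. Hence
\[
\E X^R_\sigma\le4e^3L^2n^{\epsilon/4}\ \E'\sum_t\eta^2\sum_{\omega,\omega'}\nu_t(\omega)\nu_t(\omega')\,|\ip{v_t(\omega)}{v_t(\omega')}|,
\]
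where $t$ ranges over the steps before the reference run halts. By Step 3, the mean of $\ip{v_t(\omega)}{v_t(\omega')}^2$ under $\nu_t\otimes\nu_t$ is $k_t$. So the inner sum is at most $\sqrt{k_t}\le k_t/\sqrt w$. Step 2 ensures $\sum_t\eta^2k_t\le\Theta+1$.
\end{proof}

\subsection{Completing the proof}\label{sec:finish}

Call a pair $R\subseteq S$ \emph{heavy in $S$} if the expectation of $X^R_\sigma$ over the coins of the ideal run for $S$ exceeds $1/(5D^2)$. This event depends only on the slots of $S$. If no pair is heavy, then Lemma~\ref{lem:success} applies. By Lemma~\ref{lem:pair} and Markov's inequality,
\begin{equation}\label{eq:heavy}
\PP\{R\text{ is heavy in }S\mid\text{slots of }S\setminus R\}\le D^{-2}n^{-\epsilon/5}.
\end{equation}

Starting from a fixed set $S_1$, remove heavy pairs one at a time until none is left. If $r$ removals occur, there are disjoint pairs $R_1,\dots,R_r$ with $R_i$ heavy in $S_i=S_1\setminus(R_1\cup\dots\cup R_{i-1})$. The $i$-th of these events does not involve the slots of the earlier pairs. We may thus apply \eqref{eq:heavy} to integrate out $R_1$, then $R_2$, and so on. There are at most $D^{2r}$ sequences of pairs, so
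\begin{equation}\label{eq:removal}
\PP\{r\text{ removals occur}\}\le n^{-\epsilon r/5}.
\end{equation}

We choose the constants in the following order. Let $r=\lceil5(h+6)/\epsilon\rceil$ and $K=h+2r+6$. Take $r_0$ from Lemma~\ref{lem:free}. Call $(\alpha,A_0,A)$ \emph{admissible} if $A_0$ consists of $r_0$ of the first $\lfloor C_0\log n\rfloor$ indices, $A\supseteq A_0$, and $|A\setminus A_0|\le2r$. There are at most $n^{h+1}$ choices of $(\alpha,A_0)$ and at most $n^{h+2r+1}$ admissible triples.

With probability $1-O(n^{-5})$, the slots have all of the following properties.
\begin{itemize}
\item[(a)] For every $\alpha$, at least $r_0$ of the first $\lfloor C_0\log n\rfloor$ slots have $j_a\in G$. This follows from Chernoff's bound when $C_0$ is large.
\item[(b)] For every $(\alpha,A_0)$, some admissible $A$ leaves no heavy pair in $S=[D]\setminus A$. This follows from \eqref{eq:removal}.
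\item[(c)] For every admissible triple, the coins have probability at most $0.02$ of producing the event of Lemma~\ref{lem:free} or of violating the bound of Lemma~\ref{lem:collide} in some round. This follows from those lemmas and Markov's inequality.
\end{itemize}
Fix such slots. Take $\alpha$ from Lemma~\ref{lem:layers}, then $A_0$ from (a), and then $A$ and $S$ from (b). None of these choices depends on the coins.

\paragraph{The algorithm.} Let $x_l$ be the class of $e_l$ in $\R^n/V$. Repeat the following steps $n$ times with fresh coins.
\begin{enumerate}
\item Draw $Z$ and $\tau_1,\dots,\tau_h$. Guess the layers, the number $|A|\le r_0+2r$, and the slots of $A$.
\item For $\ell=1,\dots,h$, guess $U_\ell$ from the list of Lemma~\ref{lem:simulate}.
\item Run Fig.~\ref{fig:loc} on $(x_l)_{l\in U_h}$, with $D'=D-|A|$ and $y=-\sum_{a\in A}\beta_ax_{j_a}$. If it outputs a set, let $T$ be the union of that set with $\{j_a:a\in A\}$.
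\item By Proposition~\ref{prop:spanner}, choose a basis $(x_i)_{i\in I}$ among $(x_l)_{l\in T}$, and write $x_l=\sum_{i\in I}\gamma_{li}x_i$ with $|\gamma_{li}|\le2$. For each $l\in T\setminus I$, output $u_l=e_l-\sum_{i\in I}\gamma_{li}e_i$.
\end{enumerate}
Each branch makes a constant number of guesses, so the time is polynomial. On every branch, the outputs lie in $V$ and have weight at most $w+|A|+2\le2w$.

Consider the correct guesses. By (c) and Lemma~\ref{lem:simulate}, with probability at least $0.97$ some branch has $U_h=U_h(S)$ and $b\notin V_0+\R^{U_h}$. The latter implies
\[
V\cap\R^{U_h}=V_0\cap\R^{U_h}.
\]
So the $x_l$, $l\in U_h$, have the same linear relations as in the ideal run. Since $b\in V$, we also have $y=\sum_{a\in S}\beta_ax_{j_a}$. Step 3 on this branch is therefore the ideal run for $S$.

By Lemma~\ref{lem:success}, each repetition produces, with probability at least $1/2$, a set $T$ containing the support of $b$. For such a set, $b-\sum_{l\in T\setminus I}b_lu_l$ lies in $V\cap\R^I=\{0\}$. This expresses $b$ with coefficients of $\ell_1$ norm at most $\|b\|_1\le LD$. The total failure probability is $O(n^{-5})+2^{-n}\le n^{-3}$. \qed

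\bigskip
\noindent\textbf{Concluding remarks.} The result concerns polynomial-time feasibility. The exponents are large and depend on $\delta$, $\epsilon$ and $L$, and we do not claim a practical method. The learned checks are also heavier than the hidden ones. We leave open whether polylogarithmic weight is attainable when $D$ is polylogarithmic, and whether the theorem extends to datasets of dimension $o(n)$, to continuous entries of $B$, or to the column-by-column ensemble of \cite{MR16}. Our proof uses the independence of $W$ and $B$ throughout, and says nothing about dense constraints chosen after $B$ is seen.

\appendix
\section{Proof of Proposition \ref{prop:nsp}}

We apply the symmetrization argument of \cite{A16} to a norm of the type studied in \cite{JS89}. Related null space properties for sparse $0/1$ matrices appear in \cite{Abd}. Here $C'$ and $c'$ denote constants depending only on $L$. Note that $m=dn/D\ge n^{0.9}$.

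Define
\[
\psi(v)=\min_{v'+v''=v}\big(\theta\|v'\|_1+\sqrt\theta\|v''\|_2\big),\qquad\text{with dual norm}\quad\psi^*(g)=\max\big(\|g\|_\infty/\theta,\ \|g\|_2/\sqrt\theta\big).
\]

\paragraph{The mean.} Let $\xi_1,\dots,\xi_n$ be the indicators in one row. Suppose $\psi^*(g)\le1$ and put $a_j=|g_j|/\theta$, so that $a_j\le1$ and $\E\sum_j\xi_ja_j^2\le1$. By Markov's inequality, the event $\mathcal E=\{\sum_j\xi_ja_j^2\le3\}$ has probability at least $1/2$ given $\xi_j=1$, for each $j$. By Cauchy--Schwarz,
\[
\frac12\sum_j|g_jv_j|\le\E\Big[\mathbf 1_{\mathcal E}\sum_j\xi_ja_j|v_j|\Big]\le\sqrt3\,\E\Big(\sum_j\xi_jv_j^2\Big)^{1/2}.
\]
The $R_{ij}$ are symmetric and at least $1$ in absolute value. Khintchine's inequality, with constant $1/\sqrt2$, now gives $\E\|Bv\|_1\ge m\psi(v)/5$.

\paragraph{The deviation.} Put $u=C_1\sqrt{\log(3n/m)}$ and $\kappa=400u\sqrt d/m$. We choose $C_1$ large, and then $C$ so large that $1600u\le\sqrt d$. Let
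\[
\Psi=\sup\Big\{\big|\|Bv\|_1-\E\|Bv\|_1\big|:\ \psi(v)+\kappa\|v\|_1\le1\Big\}.
\]
Let $g$ be the sum of the rows of $B$ with independent random signs, and let $q=\lceil\log n\rceil$. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT91} give $\|\Psi\|_{L^q}\le4\|\sup_v\ip gv\|_{L^q}$, with the supremum over the same set.

Let $g'$ keep the entries of $g$ that exceed $u\sqrt d$ in absolute value. Then
\begin{equation}\label{eq:sup}
\sup_v\ip gv\le\frac m{400}+\frac{\|g\|_\infty}\theta+\frac{\|g'\|_2}{\sqrt\theta}.
\end{equation}
The $g_j$ are independent, and Bernstein's inequality gives $\PP\{|g_j|>t\}\le2\exp(-c'\min(t^2/d,t))$. Consequently
\[
\big\|\|g\|_\infty\big\|_{L^{2q}}\le C'\sqrt{d\log n},\qquad\E (g_j')^2\le C'de^{-c'u^2/2}.
\]
For a sum $\Sigma$ of independent nonnegative variables $\chi_j$, we have
\[
\E\Sigma^q=\sum_j\E\chi_j\Sigma^{q-1}\le\E\Sigma\cdot\E\Sigma^{q-1}+q\,\E\big[\Sigma^{q-1}\max_j\chi_j\big].
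\]
By H\"older's inequality, $\|\Sigma\|_{L^q}\le\E\Sigma+q\|\max_j\chi_j\|_{L^q}$. Taking $\chi_j=(g_j')^2/\theta$ gives
\[
\big\|\|g'\|_2^2/\theta\big\|_{L^q}\le C'nm\,e^{-c'u^2/2}+C'm\log^2n .
\]
For large $C_1$ and $C$, each term in \eqref{eq:sup} thus has $L^q$ norm at most $m/400$. So $\|\Psi\|_{L^q}\le0.03m$, and $\Psi\le m/10$ with probability at least $1-0.3^q\ge1-1/n$.

\paragraph{Conclusion.} On this event, $\psi(v)\le\kappa\|v\|_1+10\|Bv\|_1/m$ for all $v$. For $|S|\le s:=m/(1600u)^2$, duality gives
\[
\|v_S\|_1\le\max\big(1/\theta,\sqrt{s/\theta}\big)\,\psi(v)\le\frac{\psi(v)}{4\kappa}\le\frac14\|v\|_1+\|Bv\|_1 .
\]
This proves the proposition with $c=(1600C_1)^{-2}$. \qed

\end{document}
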